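\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{indentfirst}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}
\title{Lower bounds for the extremal shift rule in continuous-time zero-sum Markov games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players with opposite interests control $N$ particles of $d$ types on the time interval $[0,T]$. The jump rates are bounded by $K$. In the $\ell^1$ norm, the rates are $L$-Lipschitz and the terminal payoff is $1$-Lipschitz functions of the empirical distribution. Averboukh proved that the Krasovskii--Subbotin extremal shift guarantees the value of the limiting differential game up to an error $O(N^{-1/2})$. We show that this rule may need exponentially many particles even if $L=0$. In an example with $K=1$ and $d=2k^2+3$, $k\geq 4$, its error exceeds an absolute constant for all $N$ between $Cd^2T$ and $e^{k(T-1)/4}$. We also determine the least error that any strategy can guarantee. If $d\geq 5$, $L\leq K$ and $KT\geq 1$, then in the worst case this error equals, up to absolute factors,
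$$\min\Bigl\{1,\ e^{LT}\sqrt{dK\min\{T,1/L\}/N}\Bigr\}.$$
It is achieved by a weighted extremal shift that does not depend on $N$.

\vspace{3pt}\noindent\textbf{Keywords:} Markov games, mean-field limit, extremal shift rule, control with guide strategies, lower bounds.
\end{abstract}

\section{Introduction}

This paper studies how many particles are needed before a zero-sum Markov game can be played by means of its deterministic limit. The state of the game is the empirical distribution of $N$ particles with $d$ types, and the players control the jump rates. As $N$ grows, the game turns into a differential game on the simplex, see Kolokoltsov \cite{Kol}.

Averboukh \cite{Av} transferred to the Markov game the control with guide strategy of Krasovskii and Subbotin \cite{KS}. The player simulates a motion of the limiting game, called the guide, and pushes the particle system towards it in the Euclidean metric. By \cite[Theorem 1]{Av}, her expected outcome exceeds the value of the limiting game by at most $R\sqrt{D/N}$. Here $R$ is the Euclidean Lipschitz constant of the payoff, and $D$ does not depend on the payoff. The method was extended to general pairs of stochastic games in \cite{Av2}. The constant obtained there is exponential in the product of the horizon and the Lipschitz constant of the limiting vector field.

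The dependence of such errors on $N$ is well studied. For one decision maker and finitely many types we refer to \cite{GGL}, \cite{Cecchin}, \cite{BH}, and for continuous state spaces to \cite{Munoz}. For restless bandits, Ghosh, Nagaraj, Jain and Tambe \cite{Ghosh} proved upper bounds that are polynomial in the parameters, together with lower bounds of the same order in $N$. It is also known that a feedback which is optimal in the limit need not be asymptotically optimal \cite{BH}. The number of particles that is actually required, however, is governed by $D$. We know of no earlier result that gives the order of the best possible $D$ in the game of \cite{Av}, or that tells whether the extremal shift attains it.

We answer both questions. It is important to separate the bound $K$ on the jump rates from the constant $L$ that measures their dependence on the empirical distribution. If $L=0$, then under fixed controls the limiting flow does not expand the $\ell^1$ distance. One might therefore expect the exponential factor to be a defect of the proof. Our first result shows that it is a property of the strategy. In a game with $L=0$, against a passive opponent, the Euclidean shift amplifies the fluctuations of the particle system at a rate of order $K\sqrt d$ until they become macroscopic. The mechanism is an unstable sliding motion, a familiar phenomenon in relay control \cite{Utkin}.

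The second result is a lower bound for all strategies. Here the opponent acts as Maxwell's demon: he watches many small groups of particles and sorts them according to the sign of their fluctuations. The third result is a modified extremal shift that matches this bound up to an absolute factor, for all $N$, whenever $d\geq5$, $L\leq K$ and $KT\geq1$. In particular, for $L=0$ and a fixed small accuracy, a number of particles of order $dKT$ is necessary and sufficient in the worst case. The Euclidean shift may need a number exponential in $\sqrt d\,KT$.

The use of functionals other than the squared distance in the extremal shift is a classical idea, see \cite{Kr}, \cite{Subb}. Our functional interpolates between the squared $\ell^1$ distance and a $\chi^2$ distance, in the manner of Huber's loss \cite{Huber}. Its monotonicity is a variant of the data processing inequality \cite{Csiszar}. Its weights depend on the current state and on one additional vector carried by the guide.

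Section \ref{s_prel} introduces the games, and Section \ref{s_cgs} contains the strategies and the main results. The weighted distance is studied in Section \ref{s_prop}. In Section \ref{s_key} we bound the deviation of the particle system from the guide, and in Section \ref{s_near} we deduce the upper bound. The two lower bounds are proved in Sections \ref{s_demon} and \ref{s_euclid}.

\section{Preliminaries}\label{s_prel}

Let $\Sigma_d$ be the simplex of probability row-vectors in $\mathbb{R}^d$, with vertices $e^i$. Put $h=1/N$ and $\Sigma_d^h=\Sigma_d\cap h\mathbb{Z}^d$. A game consists of metric compacts $U$ and $V$, a payoff $\sigma:\Sigma_d\to\mathbb{R}$, and a Kolmogorov matrix $Q(t,x,u,v)$ that is continuous on $[0,T]\times\Sigma_d\times U\times V$. Thus $Q_{ij}\geq0$ for $i\neq j$, and the rows of $Q$ sum to zero. As in \cite{Av}, we impose the Isaacs condition
\begin{equation}\label{isaacs}
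\min_{u\in U}\max_{v\in V}\langle\xi,xQ(t,x,u,v)\rangle=\max_{v\in V}\min_{u\in U}\langle\xi,xQ(t,x,u,v)\rangle,\qquad \xi\in\mathbb{R}^d.
\end{equation}
We denote by $\mathcal{G}(d,K,L,T)$ the class of games such that, for all $i$ and all values of the arguments,
\begin{itemize}
\item $|Q_{ii}(t,x,u,v)|\leq K$;
\item $\sum_j|Q_{ij}(t,x,u,v)-Q_{ij}(t,w,u,v)|\leq L\|x-w\|_1$;
\item $|\sigma(x)-\sigma(w)|\leq\|x-w\|_1$.
\end{itemize}
The last condition is a normalization. Our $K$ is that of \cite{Av}. Our $L$ refers to $Q$ itself, and not to the vector field $xQ$. We write
$$\tau=\min\{T,1/L\},$$
with $\tau=T$ when $L=0$.

The particle system $X(t)\in\Sigma_d^h$ is constructed from a Poisson clock of rate $NK$. At each ring a particle is drawn uniformly at random. If its type is $i$, it receives the type $j\neq i$ with probability $Q_{ij}(t,X(t-),u(t),v(t))/K$. The controls $u(\cdot)$ and $v(\cdot)$ are predictable processes. This gives the generator of \cite{Av},
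$$\mathcal{L}^h_t[u,v]f(x)=\frac1h\sum_{i\neq j}x_iQ_{ij}(t,x,u,v)\bigl[f(x-he^i+he^j)-f(x)\bigr].$$
The first player minimizes $\E\sigma(X(T))$, and the second player maximizes it. We say that a process $Y$ has drift $Y'$ if $Y(t)-\int^tY'$ is a martingale. All drifts below are computed by Dynkin's formula.

The limiting game has the dynamics $\dot x=xQ(t,x,u,v)$ and the payoff $\sigma(x(T))$. Its value is denoted by $\Val(s,y)$. A function $\varphi$ on $[0,T]\times\Sigma_d$ is called a supersolution if $\varphi(T,\cdot)\geq\sigma$ and the following holds. For any $t_*<t_+$, $w_*\in\Sigma_d$ and $v_*\in V$ there is a measurable family of probabilities $\mu_t$ on $U$ such that the solution of
\begin{equation}\label{guide}
\dot w=w\int_UQ(t,w,u,v_*)\mu_t(du),\qquad w(t_*)=w_*,
\end{equation}
satisfies $\varphi(t_+,w(t_+))\leq\varphi(t_*,w_*)$. This is the stability property used in \cite{Av}, written in terms of relaxed controls. The function $\Val$ is a supersolution \cite{KS}, \cite{Subb}.

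\section{Control with guide strategies}\label{s_cgs}

Fix a supersolution $\varphi$, an initial position $(s,y)\in[0,T]\times\Sigma_d^h$, and a partition $\Delta=\{t_l\}$ of $[s,T]$ with mesh $|\Delta|$. The guide starts at $w(s)=y$. At time $t_l$ the first player observes $x=X(t_l)$ and computes a shift vector $\xi$. She chooses a minimax control $u_l$ and a maximin control $v_l$ in (\ref{isaacs}), so that
\begin{equation}\label{saddle}
\langle\xi,xQ(t_l,x,u_l,v)\rangle\leq\langle\xi,xQ(t_l,x,u,v_l)\rangle\quad\text{for all }u\in U,\ v\in V.
\end{equation}
On $(t_l,t_{l+1}]$ she applies $u_l$ to the particle system. She moves the guide by (\ref{guide}) with $v_*=v_l$, in such a way that $\varphi(t_{l+1},w(t_{l+1}))\leq\varphi(t_l,w(t_l))$. The outcome guaranteed by such a strategy $\mathfrak{u}$ is
$$J^h(s,y,\mathfrak{u})=\lim_{\delta\downarrow0}\sup\bigl\{\E\sigma(X(T)):|\Delta|\leq\delta,\ v(\cdot)\text{ predictable}\bigr\}.$$

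The strategy of \cite{Av} uses $\xi=x-w(t_l)$. We call it the \emph{Euclidean shift} and denote it by $\hat{\mathfrak{u}}$.

\begin{Th}\label{th_euclid}
There are absolute constants $c_1,C_1>0$ with the following property. Let $k\geq4$ be an integer, $d=2k^2+3$ and $T\geq1$. There are a game in $\mathcal{G}(d,1,0,T)$ and a vertex $y$ of $\Sigma_d$ such that, whenever
\begin{equation}\label{range}
C_1k^4T\leq N\leq e^{k(T-1)/4},
\end{equation}
the Euclidean shift for $\varphi=\Val$ satisfies
$$J^h(0,y,\hat{\mathfrak{u}})\geq\Val(0,y)+c_1.$$
This holds for every way of breaking ties and every admissible choice of the motions of the guide. In this game $U=V=[-1,1]$, the data $Q$ and $\sigma$ do not depend on $T$, and the second player may use the control $v\equiv0$.
\end{Th}

Other values of $K$ are obtained by a change of the time scale. Remark \ref{rem_upper} below shows that the exponent in (\ref{range}) has the largest possible order.

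\begin{Rem}
The payoff in Theorem \ref{th_euclid} has Euclidean Lipschitz constant at most $\sqrt d$. Hence, if the range (\ref{range}) contains an integer, the constant in \cite[Theorem 1]{Av} must satisfy $D\geq c_1^2d^{-1}\lfloor e^{k(T-1)/4}\rfloor$. The proof in the December 2014 version of \cite{Av} gives $D=2d^2KT$, because a Gronwall factor is omitted when the one-step estimate is iterated. The statement of that theorem is unaffected, and the factor is present in \cite{Av2}. Theorem \ref{th_euclid} shows that it cannot be removed.
\end{Rem}

The next bound does not depend on how the first player acts.

\begin{Th}\label{th_lower}
There is an absolute constant $c_2>0$ with the following property. Let $d\geq5$, $0\leq L\leq K$, $KT\geq1$ and $N\geq1$. There are a game in $\mathcal{G}(d,K,L,T)$ with linear payoff, a position $(s,y)\in[0,T]\times\Sigma_d^h$, and a feedback of the second player such that, for every control of the first player,
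$$\E\sigma(X(T))\geq\Val(s,y)+c_2\min\bigl\{1,\ e^{LT}\sqrt{dK\tau/N}\bigr\}.$$
\end{Th}

We now describe a strategy that attains this bound. For $z\in\mathbb{R}^d$ and $m\in(0,\infty)^d$ put
\begin{equation}\label{psi}
\Psi(z,m)=\max_{p\in\mathbb{R}^d}\Bigl\{2\langle p,z\rangle-\|p\|_\infty^2-\sum_im_ip_i^2\Bigr\}.
\end{equation}
Let $\theta(t)=e^{-Lt}$, and define the weighted distance
$$\Phi(t,x,w,r)=\Psi\bigl(x-w,\ \theta(t)(x+r)\bigr).$$
The \emph{weighted shift} $\tilde{\mathfrak{u}}$ follows the scheme above, with two further rules.
\begin{itemize}
\item[(w1)] Besides $w$, the guide contains a vector $r\in\Sigma_d$. It starts at $r(s)=(1/d,\ldots,1/d)$ and is transported by the same matrix as $w$:
$$\dot r=r\int_UQ(t,w,u,v_l)\mu_t(du),\qquad t\in[t_l,t_{l+1}].$$
\item[(w2)] The shift vector is $\xi=\nabla_x\Phi(t_l,X(t_l),w(t_l),r(t_l))$.
\end{itemize}
Since $\dot r_i\geq-Kr_i$, we have $r_i\geq e^{-KT}/d$. Lemma \ref{lm_psi} then shows that $\xi$ is well defined and gives a formula for it. The strategy does not depend on $N$.

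\begin{Th}\label{th_upper}
Let a game belong to $\mathcal{G}(d,K,L,T)$, and let $\varphi$ be a supersolution. Put $C_3=126$ and $D_*=C_3^2e^{2LT}d(1+K\tau)$. If the first player uses the weighted shift for $\varphi$, then for all $N$ and all initial positions $(s,y)$
\begin{itemize}
\item[\rm(i)] $J^h(s,y,\tilde{\mathfrak{u}})\leq\varphi(s,y)+\sqrt{D_*h}$;
\item[\rm(ii)] for every $\varepsilon>0$,
$$\lim_{\delta\downarrow0}\ \sup_{|\Delta|\leq\delta,\ v(\cdot)}P\bigl(\sigma(X(T))\geq\varphi(s,y)+\varepsilon\bigr)\leq D_*h/\varepsilon^2.$$
\end{itemize}
\end{Th}

Let $\mathcal{E}$ be the supremum of $\inf_{\mathfrak{u}}J^h(s,y,\mathfrak{u})-\Val(s,y)$ over all games in $\mathcal{G}(d,K,L,T)$ and all initial positions. The infimum may be taken over any class of strategies that contains the weighted shift.

\begin{coll}\label{coll_sharp}
If $d\geq5$, $0\leq L\leq K$ and $KT\geq1$, then for every $N$
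$$c_2\leq\frac{\mathcal{E}}{\min\bigl\{1,\ e^{LT}\sqrt{dK\tau/N}\bigr\}}\leq\sqrt2\,C_3.$$
\end{coll}

Theorem \ref{th_upper} is proved in Section \ref{s_near}, Theorem \ref{th_lower} and the corollary in Section \ref{s_demon}, and Theorem \ref{th_euclid} in Section \ref{s_euclid}. We do not try to optimize the absolute constants.

\section{Properties of the weighted distance}\label{s_prop}

We write $p^2$ for the vector with components $p_i^2$.

\begin{Lm}\label{lm_psi}
The maximizer $p$ in (\ref{psi}) is unique and depends continuously on $(z,m)$. The function $\Psi$ is continuously differentiable, with $\nabla_z\Psi=2p$ and $\nabla_m\Psi=-p^2$. If $\rho=\|p\|_\infty$, then
\begin{equation}\label{ident}
\|z\|_1=\rho+\sum_im_i|p_i|,\qquad \Psi(z,m)=\rho^2+\sum_im_ip_i^2.
\end{equation}
Moreover, every Kolmogorov matrix $G$ satisfies
\begin{equation}\label{monot}
2\langle p,zG\rangle-\langle p^2,mG\rangle\leq0.
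\end{equation}
\end{Lm}
\begin{proof}
The maximized function is strongly concave in $p$, locally uniformly in $(z,m)$. This gives uniqueness and continuity of the maximizer. The formulas for the gradients follow from Danskin's theorem.

By the optimality condition, the vector $q$ with components $q_i=z_i-m_ip_i$ belongs to the subdifferential of $\frac12\|\cdot\|_\infty^2$ at $p$. This means that $\|q\|_1=\rho$, and that $p_i=\rho\sgn q_i$ whenever $q_i\neq0$. In particular, $q_ip_i\geq0$ and $\langle p,q\rangle=\rho^2$. Both identities (\ref{ident}) follow.

Finally, the left-hand side of (\ref{monot}) equals
\begin{multline*}
\sum_{i\neq j}G_{ij}\bigl[2(m_ip_i+q_i)(p_j-p_i)-m_i(p_j^2-p_i^2)\bigr]\\
=\sum_{i\neq j}G_{ij}\bigl[2q_i(p_j-p_i)-m_i(p_j-p_i)^2\bigr].
\end{multline*}
Each term is nonpositive, since $q_ip_j\leq\rho|q_i|=q_ip_i$.
\end{proof}

The proof shows that $p_i$ is the relative error $z_i/m_i$ truncated to $[-\rho,\rho]$, where $\rho$ is the unique root of $\rho=\sum_i(|z_i|-\rho m_i)_+$.

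From now on $x,w,r\in\Sigma_d$, all $r_i$ are positive, $z=x-w$, $\theta=\theta(t)$ and $m=\theta(x+r)$. Then
\begin{equation}\label{grad}
\begin{gathered}
\xi=\nabla_x\Phi=2p-\theta p^2,\qquad\nabla_w\Phi=-2p,\\
\nabla_r\Phi=-\theta p^2,\qquad\partial_t\Phi=L\sum_im_ip_i^2.
\end{gathered}
\end{equation}
Since $\|m\|_1=2\theta\leq2$, formulas (\ref{ident}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{equiv}
\rho\leq\|x-w\|_1\leq2,\qquad\|x-w\|_1^2\leq3\Phi.
\end{equation}

The next lemma bounds the growth of $\Phi$ under equal controls. The bound involves neither $K$ nor $d$.

\begin{Lm}\label{lm_drift}
Let $G=Q(t,w,u,v)$ and $G'=Q(t,x,u,v)$. Then
$$\partial_t\Phi+\langle\xi,xG'\rangle+\langle\nabla_w\Phi,wG\rangle+\langle\nabla_r\Phi,rG\rangle\leq L(2+4\theta)\Phi.$$
\end{Lm}
\begin{proof}
By (\ref{grad}), the left-hand side is
$$L\sum_im_ip_i^2+\bigl[2\langle p,zG\rangle-\langle p^2,mG\rangle\bigr]+\langle\xi,x(G'-G)\rangle.$$
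The bracket is nonpositive by (\ref{monot}). The last term is at most $L(2\rho+\theta\rho^2)\|z\|_1$. From (\ref{ident}) and (\ref{equiv}) we get
$$2\rho\|z\|_1\leq2\rho^2+\sum_im_i(p_i^2+\rho^2)=2\rho^2+\sum_im_ip_i^2+2\theta\rho^2,\qquad\theta\rho^2\|z\|_1\leq2\theta\rho^2.$$
The total is at most $L(2\Phi+4\theta\rho^2)$, and $\rho^2\leq\Phi$.
\end{proof}

To estimate the effect of one jump, put $\gamma_i=\min\{1,h/(x_i+r_i)\}$.

\begin{Lm}\label{lm_jump}
If $i\neq j$ and $x'=x-he^i+he^j\in\Sigma_d$, then
$$\Phi(t,x',w,r)-\Phi(t,x,w,r)-h(\xi_j-\xi_i)\leq\frac{24h}{\theta}(\gamma_i+\gamma_j).$$
\end{Lm}
\begin{proof}
Let $F(\cdot,x)$ be the function maximized in the definition of $\Phi(t,x,w,r)$. Let $p$ and $p'$ be the maximizers for $x$ and $x'$. Put $g(a)=2a-\theta a^2$, so that $\xi_l=g(p_l)$. We have
$$F(p',x')=F(p',x)+h\bigl(g(p'_j)-g(p'_i)\bigr),$$
and strong concavity gives
$$F(p',x)\leq F(p,x)-\sum_lm_l(p'_l-p_l)^2.$$
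By (\ref{equiv}), the components of $p$ and $p'$ lie in $[-2,2]$, where $|g'|\leq6$. So the quantity to be estimated is at most
$$\sum_{l\in\{i,j\}}\bigl[6h|p'_l-p_l|-m_l(p'_l-p_l)^2\bigr].$$
Each bracket is at most $\min\{24h,9h^2/m_l\}\leq24h\gamma_l/\theta$.
\end{proof}

\section{Key estimate}\label{s_key}

In this section the first player uses the weighted shift. The partition and the control of the second player are arbitrary. By Lemma \ref{lm_jump}, a jump into an almost empty type can be expensive. We first show that such jumps are rare on average, whatever the controls are. Put
$$I(t)=\frac1h\sum_{i\neq j}X_i(t)Q_{ij}(t,X(t),u(t),v(t))\gamma_j,$$
where $\gamma_j$ is evaluated at $(X(t),r(t))$.

\begin{Lm}\label{lm_inflow}
$\displaystyle\E\int_s^T\theta(t)I(t)\,dt\leq3d(1+K\tau)$.
\end{Lm}
\begin{proof}
Consider the process
$$\Gamma(t)=d\log(2/d+h)-\sum_j\log\bigl(X_j(t)+r_j(t)+h\bigr).$$
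It is nonnegative by concavity of the logarithm. Since $r_j(s)=1/d$, we have $\Gamma(s)\leq d\log2\leq d$.

An arrival at the type $j$ increases the $j$-th logarithm by at least $h/(X_j+r_j+2h)\geq\gamma_j/3$. A departure decreases it by at most $h/(X_j+r_j)$, and departures occur at a rate at most $KX_j/h$. The motion of $r$ decreases it at a speed at most $Kr_j/(X_j+r_j)$. Therefore the drift of $\Gamma$ is at most $dK-I/3$. As $\theta$ is nonincreasing and $\Gamma\geq0$,
$$0\leq\E\,\theta(T)\Gamma(T)\leq d+\E\int_s^T\theta\,(dK-I/3)\,dt.$$
It remains to use $\int_0^T\theta\,dt\leq\tau$.
\end{proof}

\begin{Lm}\label{lm_key}
For a given game and a given $h$ there is a function $\varkappa^h$ such that $\varkappa^h(\delta)\to0$ as $\delta\to0$ and, for all $\Delta$, $v(\cdot)$ and $t\in[s,T]$,
$$\E\|X(t)-w(t)\|_1^2\leq C_3^2e^{2Lt}d(1+K\tau)h+\varkappa^h(|\Delta|).$$
\end{Lm}
\begin{proof}
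Write $\Phi_t=\Phi(t,X(t),w(t),r(t))$ and
$$H_t(u,v)=\bigl\langle\nabla_x\Phi(t,X(t),w(t),r(t)),\ X(t)Q(t,X(t),u,v)\bigr\rangle.$$
Let $t\in(t_l,t_{l+1}]$. We have $X_i\gamma_i\leq h$. Hence, by Lemma \ref{lm_jump}, the jumps of $X$ contribute to the drift of $\Phi_t$ at most
$$H_t(u_l,v(t))+\frac{24h}{\theta}(dK+I).$$
The remaining part of the drift comes from $\partial_t\Phi$ and from the motion of $(w,r)$. We estimate it by Lemma \ref{lm_drift} with the controls $(u,v_l)$, integrated with respect to $\mu_t(du)$. Thus the drift of $\Phi_t$ is at most
\begin{equation}\label{total}
L(2+4\theta)\Phi_t+\frac{24h}{\theta}(dK+I)+\int_U\bigl[H_t(u_l,v(t))-H_t(u,v_l)\bigr]\mu_t(du).
\end{equation}

If $H_t$ is replaced by $H_{t_l}$, the last integrand is nonpositive by (\ref{saddle}). The function of $(t,x,w,r,u,v)$ that defines $H$ is bounded and uniformly continuous on the compact set where all $r_i\geq e^{-KT}/d$. The speeds of $w$ and $r$ are bounded, and $P(X(t)\neq X(t_l))\leq NK|\Delta|$. Consequently, the expectation of the last term in (\ref{total}) is at most $o(1)$ as $|\Delta|\to0$, uniformly in $t$ and $v(\cdot)$.

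Now $\Phi_s=0$ and $\int_{t'}^tL(2+4\theta)\leq2L(t-t')+4$. Also $e^{-2Lt'}/\theta(t')=\theta(t')$. Gronwall's inequality and Lemma \ref{lm_inflow} give
\begin{align*}
\E\Phi_t&\leq24e^4e^{2Lt}h\int_s^t\theta(t')\bigl(dK+\E I(t')\bigr)dt'+o(1)\\
&\leq96e^4e^{2Lt}d(1+K\tau)h+o(1).
\end{align*}
We conclude by (\ref{equiv}), since $288e^4<126^2$.
\end{proof}

\section{Near optimal strategies}\label{s_near}

\begin{proof}[Proof of Theorem \ref{th_upper}]
The values $\varphi(t_l,w(t_l))$ do not increase with $l$. So $\sigma(w(T))\leq\varphi(s,y)$, and
$$\sigma(X(T))\leq\varphi(s,y)+\|X(T)-w(T)\|_1.$$
Apply Lemma \ref{lm_key} with $t=T$. Statement (i) follows by the Cauchy--Schwarz inequality, and statement (ii) by Chebyshev's inequality.
\end{proof}

By (\ref{isaacs}) the roles of the players can be exchanged. The second player therefore has a weighted shift that guarantees at least $\Val(s,y)-\sqrt{D_*h}$.

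\begin{Rem}\label{rem_upper}
Let $L=0$, and repeat the proof of Lemma \ref{lm_key} for the Euclidean shift, with $\|x-w\|_2^2$ in place of $\Phi$. The second-order contribution of the jumps is at most $2Kh$, and
$$\langle z,zQ\rangle\leq K\|z\|_1\|z\|_\infty\leq K\sqrt d\,\|z\|_2^2.$$
Hence $J^h(s,y,\hat{\mathfrak{u}})\leq\varphi(s,y)+e^{\sqrt d\,KT}\sqrt{2dKT/N}$. For $T\geq2$, the exponent $k(T-1)/4$ in (\ref{range}) is thus optimal up to an absolute factor.
\end{Rem}

\section{Lower bound for all strategies}\label{s_demon}

Both of our examples use the $2n+3$ types $S$, $A_1^\pm,\ldots,A_n^\pm$, $B^\pm$. All particles start in $S$, that is, $y=e^S$. Let $x_A$ be the total mass of the types $A_j^\pm$, and put
$$x_B=x_{B^+}+x_{B^-},\qquad\alpha_j(x)=x_{A_j^+}-x_{A_j^-},\qquad\beta(x)=x_{B^+}-x_{B^-}.$$
We abbreviate $\beta(X(t))$ to $\beta(t)$, and similarly for other functions of the state. Transitions that are not listed have rate zero.

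\begin{proof}[Proof of Theorem \ref{th_lower}]
Take $n=\lfloor(d-3)/2\rfloor$, so that $n\geq d/6$. If $d$ is even, add one isolated type. The assumptions give $K\tau\geq1$. Put $\varepsilon=\sqrt{dK\tau/N}$.

Let $U$ be a single point. Let $V=[0,1]\times[-1,1]^n$, with elements $(v_0,v_1,\ldots,v_n)$, and let $\sigma=\beta$. For a parameter $L'\in\{0,L\}$ define the rates
\begin{align*}
S\to A_j^\pm&:\ \frac1{2n\tau},& B^\mp\to B^\pm&:\ \frac{L'}2\bigl(v_0\pm\beta(x)\bigr)_+,\\
A_j^\pm\to B^\pm&:\ \frac K2(1+v_j),& A_j^\pm\to B^\mp&:\ \frac K2(1-v_j).
\end{align*}
Since $1/\tau\leq K$ and $L'\leq L\leq K$, this game belongs to $\mathcal{G}(d,K,L,T)$. In the limiting system $\dot\alpha_j=-K\alpha_j$ and
\begin{equation}\label{beta_eq}
\dot\beta=K\sum_{j=1}^nv_j\alpha_j+L'\bigl[x_{B^-}(v_0+\beta)_+-x_{B^+}(v_0-\beta)_+\bigr].
\end{equation}
The bracket is at most $2|\beta|$ in absolute value. Hence $\alpha_j\equiv0$ and $\beta\equiv0$ along every limiting motion that starts at $e^S$. In particular, $\Val(s,e^S)=0$ for all $s$.

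In the Markov game the second player uses the feedback
$$v_j(t)=\sgn\alpha_j(t-),\qquad v_0(t)=|\beta(t-)|.$$
The drift of the linear function $\beta$ is the right-hand side of (\ref{beta_eq}). So
\begin{equation}\label{mean}
\frac{d}{dt}\E\beta=f(t)+L'\,\E\bigl[X_B\beta-\beta|\beta|\bigr],\qquad f(t)=K\sum_j\E|\alpha_j(t)|.
\end{equation}
The game is autonomous, and we count time from the initial moment.

\emph{Step 1: the gain from sorting.} If $B^+$ and $B^-$ are merged, the rates become constant, and the particles move independently. Thus $Y=N\alpha_j(t)$ is a sum of $N$ independent symmetric variables with values in $\{0,\pm1\}$. For $t\in[\tau/2,\tau]$, each of them is nonzero with probability
$$q=\frac1{n\tau}\int_0^te^{-t'/\tau}e^{-K(t-t')}dt'\geq\frac{e^{-1}(1-e^{-1/2})}{nK\tau}\geq\frac1{7nK\tau}.$$
We have $\E Y^2=Nq$ and $\E Y^4\leq Nq+3(Nq)^2$. By H\"older's inequality,
$$\E|Y|\geq(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\geq\tfrac12\min\{Nq,\sqrt{Nq}\}.$$
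Summing over $j$ and integrating over $[\tau/2,\tau]$, we obtain
\begin{equation}\label{gain}
\int_0^\tau f(t)\,dt\geq\frac1{28}\min\bigl\{1,\sqrt{nK\tau/N}\bigr\}\geq\frac1{70}\min\{1,\varepsilon\}.
\end{equation}

Define $\varepsilon_0\in(0,1)$ by $(8C_3+2C_3^2)\varepsilon_0=e^{-3}/140$. If $LT\leq1$ or $\varepsilon\geq\varepsilon_0/e$, take $L'=0$ and $s=0$. In these cases (\ref{mean}) and (\ref{gain}) prove the theorem.

\emph{Step 2: amplification.} It remains to treat the case $\tau=1/L<T$, $\varepsilon<\varepsilon_0/e$. Take $L'=L$ and $s=T-T'$, where
$$T'=\min\{T,\ L^{-1}\log(\varepsilon_0/\varepsilon)\}\geq\tau.$$
Apply Lemma \ref{lm_key} to the game on $[0,T']$, with $\varphi=\Val$. The guide satisfies $\beta(w)\equiv0$. The process $X$ does not depend on the partition, because $U$ is a single point. Therefore
\begin{equation}\label{second}
\E\beta(t)^2\leq2C_3^2\varepsilon^2e^{2Lt}.
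\end{equation}

Let $\pi(t)=\E X_B(t)$. The variance of $X_B(t)$ is at most $(1-\pi(t))/N$. A particle reaches $B^\pm$ after two exponential times, each with mean at most $1/L$. Hence
$$L\int_0^{T'}(1-\pi)\,dt\leq2,\qquad1-\pi(t)\leq2e^{-Lt/2}.$$
We bound the covariance of $X_B$ and $\beta$ by the Cauchy--Schwarz inequality. Then (\ref{mean}) and (\ref{second}) give
$$\frac d{dt}\E\beta\geq L\pi\,\E\beta+f-2LC_3\varepsilon N^{-1/2}e^{3Lt/4}-2LC_3^2\varepsilon^2e^{2Lt}.$$
The factor $\exp\bigl(L\int_t^{T'}\pi\bigr)$ lies between $e^{-2}e^{L(T'-t)}$ and $e^{L(T'-t)}$. Integrating the inequality and using (\ref{gain}), we get
$$\E\beta(T')\geq\varepsilon e^{LT'}\Bigl[\frac{e^{-3}}{70}-8C_3N^{-1/2}-2C_3^2\varepsilon e^{LT'}\Bigr].$$
Since $N^{-1/2}\leq\varepsilon\leq\varepsilon e^{LT'}\leq\varepsilon_0$, the bracket is at least $e^{-3}/140$. Finally, $\varepsilon e^{LT'}=\min\{\varepsilon_0,\varepsilon e^{LT}\}$.
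\end{proof}

\begin{proof}[Proof of Corollary \ref{coll_sharp}]
The lower bound is Theorem \ref{th_lower}. For the upper bound, use Theorem \ref{th_upper} with $\varphi=\Val$ and the inequality $1+K\tau\leq2K\tau$. In addition, $\mathcal{E}\leq2$, because the oscillation of $\sigma$ is at most $2$.
\end{proof}

\section{Lower bound for the Euclidean shift}\label{s_euclid}

\begin{proof}[Proof of Theorem \ref{th_euclid}]
We keep the notation introduced at the beginning of Section \ref{s_demon} and take $n=k^2$. For $u,v\in[-1,1]$ put $g=(u+v)/2$, and define the rates
\begin{align*}
S\to A_j^\pm&:\ \frac{1\pm g}{4k^2},& S\to B^\pm&:\ \frac{1\mp g/k}{4},\\
A_j^\pm\to B^\pm&:\ 1,& B^\pm\to S&:\ 1.
\end{align*}
Each type is left at rate $1$. The matrix has the form $Q^0+gQ^1$, so (\ref{isaacs}) holds. Put
$$a=\sum_j\alpha_j,\qquad b=k\beta,\qquad\zeta=a+b,\qquad\eta=a-b,\qquad\sigma=|a|+|\beta|.$$
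The game belongs to $\mathcal{G}(d,1,0,T)$. In the limiting system
\begin{equation}\label{ode}
\begin{aligned}
\dot a&=-a+x_Sg/2,&\qquad\dot b&=ka-b-x_Sg/2,\\
\dot x_A&=x_S/2-x_A,&\dot x_S&=1-x_A-2x_S.
\end{aligned}
\end{equation}

\emph{Step 1: the control produced by the rule.} In the limiting game either player can keep $g=0$ by a nonanticipative strategy. So the value equals the payoff of the motion with $g=0$:
$$\Val(t,x)=e^{-(T-t)}\bigl(|a(x)|+|\beta(x)+(T-t)a(x)|\bigr).$$
Thus $\Val(0,e^S)=0$, and every admissible guide satisfies $a(w(t_l))=b(w(t_l))=0$. For such $w$,
$$\langle x-w,xQ^1\rangle=\frac{x_S\,\eta(x)}{4k^2}.$$
Hence the Euclidean shift chooses $u_l$ so that $u_lx_S\eta(x)=-x_S|\eta(x)|$ at $x=X(t_l)$.

Let $v\equiv0$. We modify the first player's control slightly. In each interval $(t_l,t_{l+1}]$ we keep $u_l$ up to and including the first ring of the clock, and afterwards we use $-\sgn\eta(t-)$. The path of $X$ is unchanged unless some interval contains two rings. This has probability at most $N^2T|\Delta|$. So it suffices to prove that $\E\sigma(X(T))\geq c_1$ for the modified process.

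Put $F(t)=X_S(t)u(t)/4$. Then, for almost every $t$,
\begin{equation}\label{relay}
F\eta=-X_S|\eta|/4.
\end{equation}
Let $M^a$, $M^b$, $M^A$, $M^S$ be the martingale parts of $a$, $b$, $X_A$, $X_S$, starting at zero. Put $M^\zeta=M^a+M^b$, $M^\eta=M^a-M^b$ and $\lambda=k/2-1$. Note that $k/4\leq\lambda\leq k/2$. By (\ref{ode}),
\begin{align}
da&=(F-a)\,dt+dM^a,\label{eq_a}\\
d\zeta&=(ka-\zeta)\,dt+dM^\zeta=(\lambda\zeta+k\eta/2)\,dt+dM^\zeta,\label{eq_zeta}\\
d\eta&=(2F-ka-\eta)\,dt+dM^\eta.\label{eq_eta}
\end{align}
The control drives $\eta$ to zero, and on the hyperplane $\eta=0$ the variable $\zeta$ is unstable. The next two steps make this precise.

\emph{Step 2: escape from the origin.} Put $c_0=1/20$ and $T_0=T-1$. By (\ref{range}), $e^{-\lambda T_0}\leq h$. We take $C_1\geq500$, so that $kh\leq1/(500k)$. Define
$$\vartheta=\inf\{t:\ |a(t)|\geq c_0/k\ \text{ or }\ X_S(t)<1/5\},$$
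with $\inf\emptyset=\infty$.

The jumps of $\eta$ are at most $2kh$ in size, and the total jump rate is $N$. By (\ref{relay}) and (\ref{eq_eta}), the drift of $\eta^2$ before time $\vartheta$ is at most $4k^2h-2c_0|\eta|$. Applying Dynkin's formula to $e^{-\lambda t}\eta^2$, we find that the variable
$$W=\frac k2\int_0^{\vartheta\wedge T_0}e^{-\lambda t}|\eta(t)|\,dt$$
satisfies $\E W\leq k^3h/(c_0\lambda)\leq80k^2h$.

Now consider the martingale $Z(t)=\int_0^te^{-\lambda t'}dM^\zeta(t')$. The transitions $S\to A$, $S\to B$, $A\to B$ and $B\to S$ change $\zeta$ by $h$, $kh$, $(k-1)h$ and $kh$ in absolute value. The first two have rate $1/2$ per particle. Since $k\geq4$, in every state
$$k^2h/2\leq d\langle M^\zeta\rangle/dt\leq k^2h.$$
It follows that $\E Z(t)^2\leq2kh$ for all $t$, and that $\E Z(T_0)^2\geq kh(1-h^2)/2\geq kh/4$. The jumps of $Z$ are at most $kh$, so the drift of $Z^4$ is at most $(8Z^2+3k^2h^2)k^2he^{-2\lambda t}$. Hence $\E Z(T_0)^4\leq38k^2h^2$. The Paley--Zygmund inequality gives
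$$P\bigl(|Z(T_0)|\geq\sqrt{kh}/4\bigr)\geq\frac9{16}\cdot\frac{1}{16\cdot38}\geq p_0,\qquad p_0=\frac1{1100}.$$

On the other hand, (\ref{eq_zeta}) yields
$$e^{-\lambda T_0}\zeta(T_0)=Z(T_0)+\frac k2\int_0^{T_0}e^{-\lambda t}\eta(t)\,dt.$$
Since $|\zeta|\leq k$, we have $|Z(T_0)|\leq kh+W$ on the event $\{\vartheta>T_0\}$. By Markov's inequality and (\ref{range}),
\begin{equation}\label{escape}
P(\vartheta\leq T_0)\geq p_0-\frac{81k^2h}{\sqrt{kh}/4}\geq p_0-\frac{324}{\sqrt{C_1}}.
\end{equation}

Put $\omega=1/(500k)$, so that $kh\leq\omega$. Let $\Omega_1$ be the event that $\vartheta\leq T_0$ and that $|M^a|$, $|M^b|$, $|M^A|$, $|M^S|$ are all at most $\omega$ on $[0,T]$. Each of these four martingales has second moment at most $k^2hT$. By Doob's inequality, the probability that one of them exceeds $\omega$ in absolute value is at most $4k^2hT/\omega^2\leq10^6/C_1$. In view of (\ref{escape}), we can fix an absolute constant $C_1$ such that $P(\Omega_1)\geq p_0/2$.

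\emph{Step 3: the deviation becomes macroscopic.} We argue pathwise on $\Omega_1$. We shall use variation of constants together with the following consequence of integration by parts: for $\nu\geq0$,
\begin{equation}\label{parts}
\Bigl|\int_{(t',t]}e^{-\nu(t-t'')}dM(t'')\Bigr|\leq2\sup|M|.
\end{equation}
By (\ref{ode}) and (\ref{parts}), we have $X_A\leq1/2+2\omega$, and then $X_S\geq1/4-3\omega>1/5$, on $[0,T]$. Thus $|a(\vartheta)|\geq c_0/k$. Moreover, by (\ref{relay}), for almost every $t$
\begin{equation}\label{force}
F\geq c_0\ \text{ if }\eta<0,\qquad F\leq-c_0\ \text{ if }\eta>0.
\end{equation}
Relations (\ref{eq_a})--(\ref{eq_eta}) and (\ref{force}) are invariant under a change of all signs. So we may assume that $a(\vartheta)\geq c_0/k$. We claim that
\begin{equation}\label{barrier}
a(t)>\ell(t):=\min\Bigl\{\frac{c_0}2,\ \frac{c_0}{2k}+\frac{c_0}{24}(t-\vartheta)\Bigr\},\qquad t\in[\vartheta,T].
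\end{equation}
Suppose not. The paths are piecewise constant and right-continuous, so there is a first time $t^*\in(\vartheta,T]$ with $a(t^*)\leq\ell(t^*)$.

On $[0,\vartheta)$ we have $|ka|<c_0$. By (\ref{eq_eta}) and (\ref{force}), the drift of $\eta$ is negative there whenever $\eta>0$. An excursion of $\eta$ above zero begins with a jump of size at most $2\omega$, and $|M^\eta|\leq2\omega$. Hence $\eta(\vartheta)\leq6\omega$, and
$$\zeta(\vartheta)=2a(\vartheta)-\eta(\vartheta)\geq2c_0/k-6\omega\geq3\ell(\vartheta).$$
On $[\vartheta,t^*)$ we have $ka\geq k\ell\geq3(\ell+\dot\ell)$, because $(k-3)\ell\geq c_0/8\geq3\dot\ell$. The first form of (\ref{eq_zeta}) and (\ref{parts}) now give
\begin{equation}\label{zeta_low}
\zeta(t)\geq3\ell(t)-4\omega,\qquad t\in[\vartheta,t^*].
\end{equation}

Let $t'$ be the smallest time in $[\vartheta,t^*]$ such that $\eta<0$ on $[t',t^*)$. This interval may be empty. If $t'=\vartheta$, then $a(t')\geq2\ell(t')$. Otherwise $\eta(t'-)\geq0$, so $a(t'-)\geq\zeta(t'-)/2$. The jumps of $a$ are at most $\omega$. By (\ref{zeta_low}), in both cases
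$$a(t')\geq\tfrac32\ell(t')-3\omega.$$
On $[t',t^*)$ we have $F\geq c_0\geq\frac32(\ell+\dot\ell)$. From (\ref{eq_a}) and (\ref{parts}) we conclude that
$$a(t^*)\geq\tfrac32\ell(t^*)-5\omega>\ell(t^*),$$
since $\ell/2\geq1/(80k)>5\omega$. This contradiction proves (\ref{barrier}).

As $T-\vartheta\geq1$, we obtain $\sigma(X(T))\geq a(T)\geq c_0/24$ on $\Omega_1$. The payoff is nonnegative, so the theorem holds with $c_1=p_0c_0/48$.
\end{proof}

\section{Conclusion}

For $d\geq5$, $L\leq K$ and $KT\geq1$ we found the worst-case error in the problem of \cite{Av} up to an absolute factor. Only the interaction between the particles forces this error to grow exponentially with the horizon. The Euclidean shift can add an exponential instability of its own, and the weighted shift avoids it at the cost of one more vector in the guide.

Two questions remain open. The first is whether the optimal error can be attained with a shift vector that depends only on the difference $x-w$. The second concerns Theorem \ref{th_lower}, where the control of the second player has dimension of order $d$. We do not know the optimal joint dependence on $d$ and $T$ when the rates are affine in controls of bounded dimension.

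\end{document}
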